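# A Direct Proof That Small Optimal Policies for Factored MDPs Collapse the Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored Markov Decision Process (MDP) describes exponentially many states by small circuits, and one would like to store an optimal policy just as compactly. Liberatore (2002) proved that the polynomial hierarchy collapses to its second level if every factored MDP, with its horizon in unary, has an optimal policy that can be stored in polynomial space and queried in polynomial time. We derive this theorem directly from the definition of the hierarchy, using an MDP with two actions, one transition rule, and rewards 0 and 1. The proof uses no compilability classes, no completeness theorem, and no appeal to the Karp–Lipton theorem.

## Introduction

An MDP models planning with actions whose outcomes are random. A plan for it, called a policy, chooses each action in view of what has happened so far. When states are assignments to Boolean variables, the table of a policy is exponentially large, but a circuit or some other data structure might still compress it.

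Liberatore (2002, Theorem 3) showed that this is not always possible for optimal policies, unless $\Sigma_2^p=\Pi_2^p=\mathrm{PH}$. His MDP draws a random set of clauses and asks the agent to bet on its satisfiability. A bet on "satisfiable" is tested on a random assignment, with an exponential reward to offset the odds. This reduction is then shown to be monotonic, and three outside results complete the proof:

1. Monotonic reductions give hardness for a compilability class (Liberatore 2001).
2. Compiling such a hard problem puts NP in P/poly (Cadoli et al. 2002).
3. That inclusion collapses the hierarchy (Karp & Lipton 1980).

We need neither the bet nor these results. The agent sets the existential variables of a quantified formula, and a coin sets the universal ones. If the formula is true, an optimal policy satisfies its matrix on every run. Truth then amounts to the statement that *there is* a small policy that succeeds *for all* coin tosses. This statement has two quantifiers, which is the collapse.

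The idea of guessing a small policy and checking it is due to Papadimitriou and Tsitsiklis (1987), who used it for partially observable MDPs (POMDPs). Liberatore (2002) reports that, for factored MDPs, it yields $\mathrm{PSPACE}\subseteq\mathrm{NP}^{\mathrm{PP}}$, an inclusion not known to collapse the hierarchy. Our observation is that no counting is needed when the expected reward to be checked is the most that any run can earn.

## Preliminaries

We use Liberatore's model. A *factored MDP* is a tuple $\mathcal M=\langle\mathcal S,s_0,\mathcal A,t,r\rangle$. The states in $\mathcal S$ are the assignments to a finite set of Boolean variables, $s_0$ is the initial state, and $\mathcal A$ is an explicit list of actions. A circuit $t$ gives the probability $t(s,s',a)$ that action $a$ leads from $s$ to $s'$. A circuit $r$ gives the integer reward of each state. The instance also includes a horizon $T$ in unary, and $\|\mathcal M\|$ denotes the length of the whole description.

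A *policy* maps each history $h=(s_0,a_1,s_1,\dots,a_i,s_i)$ with $i<T$ to an action. Its *value* is the expectation of $r(s_0)+\dots+r(s_T)$. A policy of maximum value is *optimal*.

**Definition 1 (compact optimal policies).** *Factored MDPs have compact optimal policies if there are a polynomial $p$ and a polynomial-time algorithm $E$ with the following property. For every factored MDP $\mathcal M$ there is a string $D$, with $|D|\le p(\|\mathcal M\|)$, such that $h\mapsto E(D,h)$ is an optimal policy of $\mathcal M$.*

Here $D$ is the data structure, and $E$ extracts the next action from it. The string $D$ may be arbitrarily hard to find. It may contain a copy of $\mathcal M$, so giving $E$ access to the MDP would change nothing.

Our MDPs have only the actions 0 and 1, and we read any output of $E$ other than 1 as 0. Thus *every* string $D$ defines some policy $\pi_D$.

## Complexity and Quantifiers

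We use the definition of the polynomial hierarchy by quantifiers (Stockmeyer 1976; Arora & Barak 2009). A language is in $\Sigma_k^p$ if membership is expressed by $k$ alternating quantifiers over strings of polynomial length, the first existential, followed by a polynomial-time predicate. The complements of these languages form $\Pi_k^p$, and PH is the union of all these classes.

Split each quantified string into bits, and insert unused bits so that the quantifiers alternate. Every $L\in\mathrm{PH}$ then has the form

$$
w\in L\iff \exists a_1\forall b_1\cdots\exists a_n\forall b_n:\ R(w,a_1b_1\cdots a_nb_n)=1, \tag{1}
$$

where the $a_i$ and $b_i$ are bits, $n$ is a polynomial in $|w|$, and $R$ is a polynomial-time predicate.

The only other fact needed for the main theorem is that polynomial-time predicates have polynomial-size circuits. It serves to write down the reward function.

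## Small Policies Can Be Guessed and Checked

Let $\varphi$ be a Boolean circuit with $2n$ inputs. The MDP $\mathcal M_\varphi$ has horizon $n$ and the following components.

**States:** the strings of $2n+1$ bits.

**Initial state:** $0^{2n}1$.

**Actions:** 0 and 1.

**Transition function:** action $a$ deletes the first two bits of the state and appends $ab$, where $b$ is a fair coin toss.

**Reward function:** $r(1z)=\varphi(z)$ and $r(0z)=0$.

The transition circuit tests two strings for equality, and the reward circuit is $\varphi$ with one more gate. Hence $\|\mathcal M_\varphi\|$ is polynomial in $n$ and the size of $\varphi$.

$$
00001\ \xrightarrow{\ a_1\ }\ 001\,a_1b_1\ \xrightarrow{\ a_2\ }\ 1\,a_1b_1a_2b_2
$$

*Figure 1: A run with $n=2$. The reward is paid when the initial 1 reaches the front.*

After $i\le n$ steps the state is $0^{2(n-i)}1\,a_1b_1\cdots a_ib_i$. It records the whole history, so it does not matter whether policies see the history or only the current state.

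A policy $\pi$ and coin tosses $b\in\{0,1\}^n$ determine the string $z(\pi,b)=a_1b_1\cdots a_nb_n$. The total reward of this run is $\varphi(z(\pi,b))$. Call $\pi$ *winning* if this reward is 1 for every $b$.

**Theorem 1.** *The formula $\exists a_1\forall b_1\cdots\exists a_n\forall b_n\,\varphi$ is true if and only if $\mathcal M_\varphi$ has a winning policy. In that case, every optimal policy is winning.*

*Proof.* The formula says that each $a_i$ can be chosen, as a function of the preceding bits, so that $\varphi$ holds for all $b$. Such a choice is exactly a winning policy.

The value of a policy is the average of the $2^n$ bits $\varphi(z(\pi,b))$. It is therefore 1 for winning policies and less than 1 for all others. ∎

We can now prove Liberatore's theorem.

**Theorem 2.** *If factored MDPs have compact optimal policies, then $\Sigma_2^p=\Pi_2^p=\mathrm{PH}$.*

*Proof.* Let $L\in\mathrm{PH}$ be written as in (1). Given $w$, let $\varphi$ be a polynomial-size circuit for $R(w,\cdot)$. By hypothesis, $\mathcal M_\varphi$ has an optimal policy $\pi_D$ with $|D|\le q(|w|)$, for a polynomial $q$ independent of $w$. We claim that

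$$
w\in L\iff \exists D\in\{0,1\}^{\le q(|w|)}\ \ \forall b\in\{0,1\}^n:\ R(w,z(\pi_D,b))=1. \tag{2}
$$

If $w\in L$, that optimal policy is winning by Theorem 1, so the right side holds. Conversely, the right side provides a winning policy, so $w\in L$ by Theorem 1.

The string $z(\pi_D,b)$ is computed from $D$ and $b$ in polynomial time, by $n$ calls to $E$. Thus (2) places $L$ in $\Sigma_2^p$, and $\mathrm{PH}=\Sigma_2^p$. Taking complements gives $\mathrm{PH}=\Pi_2^p$. ∎

Letting $E$ be a circuit evaluator gives the statement for circuits.

**Corollary 1.** *If every factored MDP $\mathcal M$ has an optimal policy computed by a circuit of size polynomial in $\|\mathcal M\|$, then $\Sigma_2^p=\Pi_2^p=\mathrm{PH}$.*

This completes the proof of the main result. Liberatore draws two further consequences from small policies: $\mathrm{PSPACE}\subseteq\mathrm{NP}^{\mathrm{PP}}$, mentioned above, and $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Liberatore 2004, Theorem 3). Our MDP gives stronger forms of both, with the help of one classical fact: every language in PSPACE has the form (1). This fact is the PSPACE-completeness of quantified Boolean formulas (Stockmeyer & Meyer 1973).

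**Theorem 3.** *If factored MDPs have compact optimal policies, then $\mathrm{PSPACE}=\Sigma_2^p$ and $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*Proof.* The proof of Theorem 2 puts every language of the form (1) in $\Sigma_2^p$. Since $\Sigma_2^p\subseteq\mathrm{PSPACE}$, the first claim follows.

For the second, let $L\in\mathrm{PSPACE}$. The language $L'=\{w1: w\in L\}\cup\{w0: w\notin L\}$ is also in PSPACE, so it has the form (1) for some $R$. For each length $m$, the formula

$$
\forall w_1\cdots\forall w_m\ \exists c\ \exists a_1\forall b_1\cdots\exists a_n\forall b_n:\ R(wc,a_1b_1\cdots a_nb_n)=1
$$

is true. Insert unused bits to make its quantifiers alternate, and build its MDP, which has size polynomial in $m$. By the hypothesis and Theorem 1, this MDP has a winning policy $\pi_D$ with $|D|$ polynomial in $m$.

Given $w\in\{0,1\}^m$, run $\pi_D$ with $w$ as the first $m$ coin tosses, and read its next action $c$. The policy wins on every continuation, so $wc\in L'$. Hence $c=1$ exactly when $w\in L$. This decides $L$ in polynomial time with advice $D$. ∎

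## Conclusions

A winning policy supplies the witnesses for all the existential quantifiers of a formula at once. If it is small and fast, it can be guessed first, and only a universal quantifier remains. The resulting lower bound is the one in Liberatore's theorem: it is conditional, and it excludes polynomial size. We make no claim of an exponential bound.

Several earlier works are close to this one. Playing a quantified formula against a coin comes from games against nature (Papadimitriou 1985), and Littman (1997) proved polynomial-horizon probabilistic planning PSPACE-complete. Coste-Marquis et al. (2006) study compact policies for quantified formulas themselves. Papadimitriou and Tsitsiklis (1987) obtained $\mathrm{PSPACE}=\Sigma_2^p$ from small optimal policies for explicitly represented POMDPs, and Golowich, Moitra, and Rohatgi (2022) extended their result to approximately optimal policies. Our proof follows the scheme of Papadimitriou and Tsitsiklis. Its contribution is a fully observable factored MDP on which that scheme proves Liberatore's theorem in a few lines.

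Other routes to the theorem need more machinery. Allender et al. (2002) rule out small policies unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, so that conclusion of Theorem 3 is theirs. Their work, which draws on Arthur–Merlin games, also covers linear rewards and approximately optimal policies, which we do not treat.

Feng and Zhong (2023) prove NP-hardness of the optimal policy for an MDP in which the agent either gives up, for reward $1/2$, or tries to satisfy a formula stored in the state. To deduce Theorem 2 from this, one must still generate the formula from a single initial state, and then invoke the NP-completeness of 3SAT and the Karp–Lipton theorem. The usual proof of the latter already contains a guess-and-check step like (2), preceded by a self-reduction that turns decisions into witnesses. Our argument keeps only the guess-and-check step, because the actions of a policy are already the witnesses.

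Finally, a factored MDP is a factored POMDP whose observation is the state. Theorems 2 and 3 therefore also hold when the hypothesis is made for factored POMDPs.
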